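\documentclass{article}
\usepackage[UKenglish]{babel}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square,numbers]{natbib}
\allowdisplaybreaks[1]

\newcommand{\dd}{\mathrm{d}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cp}{\overset{P}{\to}}
\newcommand{\cl}{\overset{\mathcal{L}}{\to}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{(Step #1):}}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Finite-sample valid and efficient noise detection\\ for a diffusion with unrestricted coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

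\begin{document}
\maketitle

\begin{abstract}
We ask whether observation noise can be detected in a discretely sampled diffusion when the null hypothesis puts no restriction on the coefficients. In dimension one it can, with no loss of asymptotic local power. We construct a test whose level holds for every scalar diffusion, every sample size and every sampling step. When the latent diffusion is smooth and ergodic, the test is consistent against any non-degenerate additive noise, at high and at low frequency. At high frequency it also attains the local power envelope, which we derive. In dimension two or more the task is impossible: a test which keeps its level under smooth changes of coordinates has power at most its level against every noise.
\end{abstract}

\section{Introduction}

Let $X$ be a $d$-dimensional diffusion process solving
\begin{align}\label{sde}
\dd X_t=b(X_t)\dd t+a(X_t)\dd w_t,
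\end{align}
where $w$ is a Wiener process, and suppose that the data are
\begin{align}\label{obs}
Y_i=X_{ih_n}+\Lambda^{1/2}\eps_i,\quad i=0,\dots,n,
\end{align}
where the $\eps_i$ are i.i.d.\ and independent of $X$.

Nakakita and Uchida \citep{NU17} fit this model to wind velocities and obtain very different coefficients according to whether $\Lambda=O$ is imposed. To choose between the fits they test $H_0:\Lambda=O$ with a statistic $Z_n$ which compares the quadratic variations at the steps $h_n$ and $2h_n$. They point out that it needs no model for $a$ and $b$. Its calibration, however, is a limit theorem for fixed smooth coefficients under $nh_n^2\to0$. A rejection therefore leaves a second explanation open, namely a noise-free diffusion whose coefficients are large, or vary quickly, on the scale of one step.

Our question is whether the data can exclude this explanation. \emph{Is there a test which has level $\alpha$ for every diffusion and still detects noise, and how much power must it give up?} The answer depends on the dimension.
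\begin{enumerate}
\item For $d=1$ there is a test of level $\alpha$ for all diffusions, in finite samples (Theorem \ref{thm:level}). It is consistent against noise of any law, and $h_n$ need not tend to zero (Theorem \ref{thm:cons}).
\item This test gives up no local power. Let $X$ be smooth and ergodic with invariant law $\nu$, and let $h_n\to0$ and $nh_n\ge(\log n)^3$. Against $\Lambda=\lambda h_n/\sqrt n$ the power tends to $\Phi(\lambda\sqrt{\nu(a^{-4})}-z_\alpha)$. No test does better, even if $b$ is known and $a^2$ is known up to an additive constant (Theorem \ref{thm:eff}). The efficiency of $Z_n$ relative to this bound is at most $1/2$.
\item For $d\ge2$ no test which is valid for all smooth diffusions has power above its level, however large the noise is (Theorem \ref{thm:multi}).
\end{enumerate}

Tests for noise have mainly been studied for financial data; see the Hausman tests of \citep{AX19} and \citep{CP19}. The alternatives $\Lambda=\lambda h_n/\sqrt n$ are considered in \citep{NU18}. Since noise destroys the Markov property, the tests of that property in \citep{AFJ10} and \citep{CH12} are also relevant. All these tests are calibrated asymptotically under regularity conditions. Exact tests of Markov order exist for finite state spaces (e.g., \citep{PH14}), but they rely on repeated visits to the same state. For local asymptotic normality, see \citep{Go02} for ergodic diffusions without noise and \citep{GJ01} for Gaussian models with noise.

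We replace regularity by the order structure of scalar diffusions. This structure goes back to \citep{KM59}, and \citep{AS02} uses it to separate diffusions from processes with jumps. The work closest to our method is that of Hore, Soloff, Barber and Samworth \citep{HSBS25}. They test conditional independence for i.i.d.\ data under stochastic monotonicity, by comparing observations whose covariates are ordered against the suspected effect. We borrow that idea. Their proof conditions on all the covariates, which is not possible along one trajectory, because each response is the next covariate. We fix the sizes of the comparison groups in advance and fill them in order of time. Most of the work consists in showing that very narrow groups can be filled while almost no data are discarded. The negative result is in the spirit of the hardness theorem of \citep{SP20}, with the additional requirement that the imitating laws come from smooth diffusions.

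Section 2 defines the test and lists the assumptions. Section 3 states the results, and Section 4 evaluates them in the example of \citep{NU17}. Section 5 concludes, and Section 6 contains the proofs.

\section{Local ranks, notations and assumptions}

Except in Sections 3.3 and 6.7 we take $d=1$. We write $h=h_n$ and $U_i:=(Y_i-Y_{i-1})/\sqrt h$.

\subsection{Local ranks}

Call the time $i$ a \emph{descent} if $U_i<0$ and an \emph{ascent} if $U_i>0$. Compare a descent ending just below some point with an ascent ending just above it. Without noise, the descent is followed by a stochastically smaller observation, because it ended lower. With noise, a descent suggests that the latent state lies above the observed one, and an ascent suggests the opposite. This reverses the order if the two endpoints are close enough.

We set
\[
m:=\max\{3,\lfloor\log\log(3+1/h)\rfloor\},\quad R:=\lceil\log m\rceil,\quad N:=\lceil(\log n)^{5/4}\rceil,\quad n_0:=\lceil n/m\rceil,
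\]
and $B_l:=[l/m,(l+1)/m)$. The times $1,\dots,n_0$ serve as a pilot sample.
\begin{enumerate}
\item \emph{Types.} For integers $-mR\le l<mR$ and $1\le q<mR$, the time $i$ has type $\tau=(l,q)$ if $Y_i\in B_l$ and $|U_i|\in B_q$. Let $\hat\pi_\tau$ be the proportion of pilot times of type $\tau$. Let $\hat c_l$ be the average of $U_i^2$ over the pilot times with $Y_i\in B_l$.
\item \emph{Cells.} Put $K_\tau:=\lfloor(1-m^{-1/2})n\hat\pi_\tau/(2N)\rfloor$ and discard the types with $K_\tau\le1$. For each remaining type, cut $B_l$ into equal half-open cells $I_{\tau,1},\dots,I_{\tau,K_\tau}$, numbered from left to right, and put $\omega_\tau:=(q/m)\hat c_l^{-3/2}$.
\item \emph{Groups.} For $1\le k<K_\tau$, the \emph{stratum} $(\tau,k)$ has a left and a right group, each with $N$ places. A time $n_0<i<n$ of type $\tau$ is eligible for the left group if it is a descent with $Y_i\in I_{\tau,k}$. It is eligible for the right group if it is an ascent with $Y_i\in I_{\tau,k+1}$. Each group receives the values $Y_{i+1}$ of its first $N$ eligible times. An empty place receives $-\infty$ in a left group and $+\infty$ in a right group.
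\item \emph{Ranks.} Rank the $2N$ values of each stratum in increasing order, putting left values first in a tie. Let $\sigma(r)$ be the expectation of the $r$-th smallest of $2N$ independent $N(0,1)$ variables. Define
\[
S_{\tau,k}:=\sum_{\text{left}}\sigma(\mathrm{rank})-\sum_{\text{right}}\sigma(\mathrm{rank}),\qquad T_n:=\sum_{\tau,k}\omega_\tau S_{\tau,k}.
\]
\end{enumerate}
Each time is eligible for at most one group. The \emph{reference law} is the law which $T_n$ would have, given the pilot sample, if the ranks in the strata were independent uniform permutations. Its $(1-\alpha)$-quantile is denoted by $t_n(\alpha)$.

The statistic $T_n$ is scaled for small noise. For large noise we add a coarser version of the same comparison. For $\delta>0$, consider the following sets of times $1\le i<n$:
\[
J_\delta^-:=\{i:Y_{i-1}>2\delta,\ Y_i\in[-\delta,0)\},\qquad J_\delta^+:=\{i:Y_{i-1}\le2\delta,\ Y_i\in[0,\delta)\}.
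\]
Let $\hat f_\delta^\pm$ be the proportion of $i\in J_\delta^\pm$ with $Y_{i+1}>2\delta$. Let $\mathcal A_n$ be the event that, for some $\delta\in\{1,1/2,\dots,1/n\}$, both sets are non-empty and
\[
\hat f_\delta^--\hat f_\delta^+>\sqrt{2\log n/\#J_\delta^-}+\sqrt{2\log n/\#J_\delta^+}.
\]
For $\alpha\in(0,1)$ and $n^2>2/\alpha$, our test is
\begin{align}
\phi_n:=\one\left\{T_n>t_n(\alpha-2n^{-2})\ \text{ or }\ \mathcal A_n\text{ occurs}\right\}.
\end{align}

\subsection{Notations and assumptions}

The notations are as follows.
\begin{enumerate}
\item $c:=a^2$. The invariant law of $X$ and its density are both denoted by $\nu$. We write $\nu(f):=\int f\dd\nu$ and $\I:=\nu(c^{-2})$.
\item $\varphi$, $\Phi$ and $z_\alpha$ are the density, the distribution function and the $(1-\alpha)$-quantile of $N(0,1)$.
\item $C$ is a positive constant which may change between occurrences. It may depend on the model and on $\lambda$, but not on $n$.
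\item A \emph{monotone chain} is a time-homogeneous Markov chain on an interval, with any initial law, whose kernel $P$ is such that $x\mapsto P(x,(y,\infty))$ is non-decreasing for every $y$.
\end{enumerate}
Every scalar diffusion without killing, sampled at any step, is a monotone chain \citep{KM59}. Indeed, two copies can be run independently until they meet and together afterwards, and by continuity they stay ordered. This covers reflecting, sticky and skew diffusions, and requires neither smoothness nor recurrence.

The following assumptions are used only for statements on power.
\begin{enumerate}
\item[(B1)] $a,b\in\mathcal C^\infty(\RR)$, $0<\inf a\le\sup a<\infty$, and each derivative of $a$ and $b$ of order at least one is bounded.
\item[(B2)] $\limsup_{|x|\to\infty}\mathrm{sgn}(x)b(x)<0$, and $X$ is stationary.
\item[(B3)] $\eps_0$ has mean $0$, variance $1$ and finite moments of all orders.
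\item[(BH)] $h_n\to0$, and $nh_n\ge(\log n)^3$ for all large $n$.
\end{enumerate}

\section{Main results}

\subsection{Level and consistency}

\begin{theorem}\label{thm:level}
If $(Y_0,\dots,Y_n)$ is a monotone chain, then $\E[\phi_n]\le\alpha$. In particular this holds for every scalar diffusion observed without noise, every $h>0$ and every $n>\sqrt{2/\alpha}$.
\end{theorem}

\begin{theorem}\label{thm:cons}
Assume (B1), (B2), $\sup_nh_n<\infty$ and $nh_n\to\infty$. If the law of $\Lambda^{1/2}\eps_0$ is fixed and is not a point mass, then $\E[\phi_n]\to1$.
\end{theorem}

\begin{remark}
The noise in Theorem \ref{thm:cons} may be discrete or have no moments. The test based on $Z_n$ does not have the property in Theorem \ref{thm:level}, even asymptotically. For fixed $n$, samples from the stationary solution of $\dd X_t=-\beta X_t\dd t+\sqrt{2\beta}\,\dd w_t$ converge in total variation to i.i.d.\ normal variables as $\beta\to\infty$. For such variables $Z_n\cp\infty$. Hence the size of that test over Ornstein--Uhlenbeck processes tends to one.
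\end{remark}

\subsection{Power envelope and efficiency}

Fix $\lambda>0$. We consider three laws of $(Y_0,\dots,Y_n)$. The law $P_n$ is that of \eqref{obs} with $\Lambda=0$, and $Q_n$ is that with $\Lambda=\lambda h_n/\sqrt n$. The law $P_n'$ is that of the noise-free stationary diffusion with drift $b$ and with $c$ replaced by $c+2\lambda/\sqrt n$. Put $\zeta_i:=(w_{ih}-w_{(i-1)h})/\sqrt h$ and
\[
\Gamma_n:=\frac1{\sqrt n}\sum_{i=1}^{n-1}\frac{\zeta_{i+1}^2-1}{c(X_{ih})},\qquad
\Delta_n:=-\frac1{\sqrt n}\sum_{i=1}^{n-1}\frac{\zeta_i\zeta_{i+1}}{c(X_{ih})}.
\]

\begin{proposition}\label{pro:lan}
Assume (B1)--(B3), $h_n\to0$ and $nh_n\to\infty$. Under $P_n$ we have $(\Gamma_n,\Delta_n)\cl N(\mathbf 0,\mathrm{diag}(2\I,\I))$ and
\[
\log\frac{\dd Q_n}{\dd P_n}=\lambda(\Gamma_n+\Delta_n)-\frac32\lambda^2\I+o_P(1),\qquad
\log\frac{\dd P_n'}{\dd P_n}=\lambda\Gamma_n-\lambda^2\I+o_P(1).
\]
\end{proposition}

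\begin{theorem}\label{thm:eff}
Under (B1)--(B3) and (BH),
\[
\E_{Q_n}[\phi_n]\to\Phi\big(\lambda\sqrt\I-z_\alpha\big).
\]
Moreover, any tests $\psi_n$ with $\limsup\E_{P_n'}[\psi_n]\le\alpha$ satisfy $\limsup\E_{Q_n}[\psi_n]\le\Phi(\lambda\sqrt\I-z_\alpha)$.
\end{theorem}

\begin{remark}
With known coefficients, the information on $\lambda$ is $3\I$. One unknown additive constant in $c$ reduces it to $\I$. Enlarging the null hypothesis to all monotone chains, and requiring the level in finite samples, reduces it no further. No condition such as $nh_n^2\to0$ is needed.
\end{remark}

\begin{remark}
Under the conditions of Theorem 3.2.1 of \citep{NU17}, its proof shows that under $P_n$
\[
Z_n=-2\{2n\nu(c^2)\}^{-1/2}\sum_{0\le2j\le n-2}U_{2j+1}U_{2j+2}+o_P(1).
\]
The asymptotic covariance of this sum with $\Gamma_n+\Delta_n$ is $\{2\nu(c^2)\}^{-1/2}$. By Le Cam's third lemma, the limiting power of $Z_n$ is
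\begin{align}\label{powerZ}
\Phi\big(\lambda\{2\nu(c^2)\}^{-1/2}-z_\alpha\big).
\end{align}
(Compare Theorem 6 of \citep{NU18}. The version of May 2018 omits the normalising factor, which is needed because $Z_n$ is scale invariant.) The efficiency of $Z_n$ is thus $\{2\nu(c^2)\nu(c^{-2})\}^{-1}$. It is at most $1/2$ and can be arbitrarily small.
\end{remark}

\subsection{Multidimensional diffusions}

Let $\mathcal D$ be the set of $\mathcal C^\infty$-diffeomorphisms of $\RR^d$ which equal the identity outside a compact set.

\begin{theorem}\label{thm:multi}
Let $d\ge2$, fix $n$ and $h$, and suppose that $(X_0,X_h,\dots,X_{nh})$ has a Lebesgue density. Then for every law of the noise and every measurable $\psi:(\RR^d)^{n+1}\to[0,1]$,
\[
\E[\psi(Y_0,\dots,Y_n)]\le\sup_{\Psi\in\mathcal D}\E\big[\psi(\Psi(X_0),\Psi(X_h),\dots,\Psi(X_{nh}))\big].
\]
\end{theorem}

\begin{remark}
By It\^o's formula, $\Psi(X)$ is a noise-free diffusion. Its coefficients are as smooth as $a$ and $b$ and coincide with them outside a compact set. It is uniformly elliptic, ergodic or reversible whenever $X$ is, and it has exactly the same mixing coefficients. So none of these restrictions on the null hypothesis makes noise detectable when $d\ge2$. For $d=1$ and $\psi=\phi_n$, the right-hand side is at most $\alpha$ while the left-hand side tends to one under the assumptions of Theorem \ref{thm:cons}.
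\end{remark}

\section{Example}

In the two-dimensional Ornstein--Uhlenbeck model of \citep[Section 4.1]{NU17}, $Z_n$ is computed from the sum of the coordinates. For the parameters used there, this sum is itself a scalar diffusion, with $b(x)=2-1.1x$ and $c=2.42$. The setting $n=10^6$, $h_n=6.31\times10^{-5}$, $\Lambda=10^{-7}I_2$ corresponds to $\lambda=3.17$ for the sum. Table \ref{tab} compares the rejection rates reported there with the limits of Section 3.2.

\begin{table}[h]
\centering
\caption{Power of tests based on the sum of the coordinates}\label{tab}
\begin{tabular}{l|ccc}
& $\alpha=0.05$ & $\alpha=0.01$ & $\alpha=0.001$\\\hline
$Z_n$, simulated in \citep{NU17} & 0.257 & 0.088 & 0.016\\
$Z_n$, limit \eqref{powerZ} & 0.236 & 0.081 & 0.015\\
envelope in Theorem \ref{thm:eff} & 0.369 & 0.155 & 0.038
\end{tabular}
\end{table}

The last row is a limit and not a simulation of $\phi_n$. The gap between adjacent cells shifts $T_n/\sqrt n$ downwards by an amount of order $N/\sqrt{nh_n}$, times a factor growing with $m$. We therefore do not expect $\phi_n$ to be near the envelope at the horizon $nh_n\approx63$ of this example. Theorem \ref{thm:level} holds for any values of $m$, $R$, $N$ and $n_0$, so they may be retuned without affecting the level.

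\section{Conclusion}

For a scalar series, noise can be distinguished from every diffusion at once, with a guaranteed level and the optimal local power. For a vector series it cannot. There, a rejection is evidence of noise only relative to further restrictions, such as explicit bounds on the coefficients or the Markov property of a scalar projection.

Our power results concern fixed noise and noise of variance of order $h_n/\sqrt n$. We make no claim about the variances in between. We also do not know whether the logarithm in (BH) can be removed.

\section{Proofs}

The following notations are used only in this section.
\begin{enumerate}
\item We abbreviate $X_{ih}$ to $X_i$. Unless stated otherwise, $\F_i:=\sigma(X_0,w_s;s\le ih)$.
\item For $\theta\in[0,1]$, $p_t^\theta$ is the transition density with drift $b$ and with $c$ replaced by $c_\theta:=c+2\theta$. We put $p_t:=p_t^0$ and
\[
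\ell(\theta,x,u):=\log\{\sqrt h\,p_h^\theta(x,x+\sqrt hu)\},\qquad\ell(x,u):=\ell(0,x,u).
\]
\item Powers of $m$ and $R$ are absorbed into factors $e^{CR^2}$. Under (BH) we have $m\to\infty$, $1/h\le n$ and $R^2=o(\log\log(1/h))$. Hence, for each fixed $C$,
\begin{align}\label{slow}
e^{CR^2}\sqrt h\to0,\qquad e^{CR^2}=(\log n)^{o(1)}.
\end{align}
\end{enumerate}

\subsection{Sampling at stopping times}

The next lemma is a form of the classical optional skipping theorem; see \citep{Ka88}.

\begin{lemma}\label{lem:skip}
Let $(\F_i)_{i\ge i_0}$ be any filtration. Suppose that each $\xi_{i+1}$ is $\F_{i+1}$-measurable, is independent of $\F_i$ and has law $\mu$. If $\iota_1,\dots,\iota_J\ge i_0$ are distinct bounded stopping times, then $\xi_{\iota_1+1},\dots,\xi_{\iota_J+1}$ are i.i.d.\ with law $\mu$ given $\F_{i_0}$.
\end{lemma}

\begin{proof}
Take bounded $f_j\ge0$ with $\mu(f_j)=1$. The product $\prod_{j:\iota_j<i}f_j(\xi_{\iota_j+1})$ gains at most one factor between $i$ and $i+1$, and the index of that factor is $\F_i$-measurable. It is therefore a martingale, and $\E[\prod_jf_j(\xi_{\iota_j+1})|\F_{i_0}]=1$. This identifies the product law.
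\end{proof}

We apply the lemma conditionally on $\F_{n_0}$ to the times at which the places of the groups are filled. The places still empty after time $n-1$ are assigned the times $n,n+1,\dots$ in a fixed order. In this way every place has its own stopping time.

\subsection{Transition densities and ergodicity}

Assume (B1) and (B2). Then $X$ is reversible and $\nu(x)\propto c(x)^{-1}\exp\int_0^x2b/c$, so that
\[
e^{-C(1+x^2)}\le\nu(x)\le Ce^{-|x|/C}.
\]
A density $e^{-V}$ with $V\in\mathcal C^2$ and $\liminf_{|x|\to\infty}\mathrm{sgn}(x)V'(x)>0$ satisfies a Poincar\'e inequality \citep{BBCG08}. Since $c$ is bounded above and below, the transition semigroup contracts centred functions in $L^2(\nu)$ by a factor $e^{-\gamma t}$ for some $\gamma>0$. The Burkholder--Davis--Gundy and Gronwall inequalities give, for $\Lambda=0$, $h\le1$ and $k\ge1$,
\begin{align}\label{euler}
\E\big[|U_{i+1}-a(X_i)\zeta_{i+1}|^k\,\big|\,\F_i\big]\le C(k)h^{k/2}(1+|X_i|)^k.
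\end{align}
The corresponding bound for $c_\theta$ holds uniformly in $\theta$.

\begin{lemma}\label{lem:dens}
Under (B1) and (B2) the following hold.
\begin{enumerate}
\item[(i)] We have
\[
\ell(\theta,x,u)=-\frac12\log(2\pi c_\theta(x))-\frac{u^2}{2c_\theta(x)}+\sqrt h\,\varrho_h(\theta,x,u),
\]
where $\varrho_h$ and each of its partial derivatives have polynomial growth in $(x,u)$, uniformly in $\theta$ and $h\le1$.
\item[(ii)] $p_t(x,y)\le(1+t^{-1/2})e^{C(1+y^2)}$ for all $t>0$.
\item[(iii)] $|p_t(x,y)/\nu(y)-1|\le e^{C(1+x^2+y^2)-\gamma t}$ for $t\ge2$.
\item[(iv)] For any law of the noise, an average of $M$ consecutive terms $g(Y_{i-1},Y_i,Y_{i+1})$ has variance at most $C\E[g(Y_0,Y_1,Y_2)^2]/(M\min\{h,1\})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $a_\theta=\sqrt{c_\theta}$, $H(x)=\int_0^x1/a_\theta$, $\mu=(b/a_\theta-a_\theta'/2)\circ H^{-1}$ and $g=-(\mu^2+\mu')/2$. These functions and their derivatives, including those in $\theta$, have polynomial growth. Since $\mu$ has linear growth and $|\mu'|\le C(1+|\mu|)$, we have $-C(1+z^2)\le g(z)\le C$. The process $H(X)$ has drift $\mu$ and unit diffusion coefficient. Girsanov's theorem gives the formula of \citep{DF86}:
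\begin{align}\label{dcfz}
p_h^\theta(x,y)=\frac{\E[e^{G}]}{a_\theta(y)\sqrt{2\pi h}}\exp\left\{-\frac{(H(y)-H(x))^2}{2h}+\int_{H(x)}^{H(y)}\mu\right\}.
\end{align}
Here $G=h\int_0^1g\big((1-s)H(x)+sH(y)+\sqrt h\,\mathsf B_s\big)\dd s$ and $\mathsf B$ is a standard Brownian bridge.

Put $y=x+\sqrt hu$. Taylor's formula with integral remainder gives the asserted form for every factor except $\E[e^G]$. By Jensen's inequality $|\log\E[e^G]|\le Ch(1+x^2+y^2)$. The density $e^G/\E[e^G]$ is thus at most $e^{C(1+x^2+y^2)}$. As $\sup|\mathsf B|$ has Gaussian tails, its moments under this density have polynomial growth in $(x,y)$. Each derivative of $\log\E[e^G]$ is a polynomial, without constant term, in moments of derivatives of $G$ under this density. Each derivative of $G$ is bounded by $Ch(1+|x|+|y|+\sup|\mathsf B|)^C$. This proves (i).

(ii) The integral of $\mu$ in \eqref{dcfz} is at most $C(1+y^2)+C(x-y)^2$. For $t$ below some $t_1>0$, the Gaussian factor absorbs the last term. For $t>t_1$, use $p_t(x,y)\le\sup_zp_{t_1}(z,y)$.

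(iii) The kernel $k_t(x,y)=p_t(x,y)/\nu(y)$ is symmetric. So $k_t(x,y)-1$ is the inner product in $L^2(\nu)$ of $k_1(x,\cdot)-1$ with the semigroup at time $t-2$ applied to $k_1(y,\cdot)-1$. Moreover $\nu(k_1(x,\cdot)^2)=k_2(x,x)\le e^{C(1+x^2)}$ by (ii).

(iv) Terms at lag $j\ge3$ share no noise variable. By the Markov property their covariance is at most $e^{-\gamma(j-2)h}\E[g(Y_0,Y_1,Y_2)^2]$ in absolute value. Sum over $j$.
\end{proof}

\subsection{Sizes of the groups}

In this subsection and the next we work under $P_n$, assume (B1), (B2) and (BH), and take $n$ large.

\begin{lemma}\label{lem:pilot}
There are events $\Omega_n\in\F_{n_0}$, with probability tending to one, on which the following hold for all types.
\begin{enumerate}
\item[(i)] $|\hat c_l-c(l/m)|\le C/m$, and hence $\omega_\tau\le CR$.
\item[(ii)] Every cell has length at most $e^{CR^2}N/n$.
\item[(iii)] The total number of places is $n(1-o(1))$.
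\item[(iv)] For each group, regard its cell as fixed and let $\varpi$ be the stationary probability that a time is eligible. Then $n\varpi\ge N(1+m^{-1/2}/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By reversibility, $(X_i,U_i)$ has density $\nu(y)e^{\ell(y,-u)}$. By Lemma \ref{lem:dens}(i) and \eqref{slow}, on $[-R,R]^2$ this density equals $\rho(y,u)(1+O(1/m))$, where
\[
\rho(y,u):=\nu(y)\varphi(u/a(y))/a(y).
\]
The function $\rho$ is even in $u$, and on this square $\rho\ge e^{-CR^2}$ and $|\partial_y\log\rho|\le CR^2$. Hence the probabilities $\pi_\tau$ of the types satisfy $\pi_\tau\ge e^{-CR^2}$ and $\sum_\tau\pi_\tau\to1$. For the same reason, each group of type $\tau$ has
\begin{align}\label{varpi}
\varpi=\frac{\pi_\tau}{2K_\tau}\big(1+O(R^2/m)\big).
\end{align}
Reversibility and \eqref{euler} also give $\E[U_i^2|X_i\in B_l]=c(l/m)+O(1/m)$.

By Lemma \ref{lem:dens}(iv), $\hat\pi_\tau$ and the pilot averages of $\one_{B_l}(X_i)$ and $U_i^2\one_{B_l}(X_i)$ have variances at most $Cm/(nh)$. Their means are at least $e^{-CR^2}$, and there are $O(m^2R^2)$ of them. Let $\Omega_n$ be the event that all of them have relative error at most $1/m$. Chebyshev's inequality gives $P(\Omega_n^c)\le e^{CR^2}/(nh)\to0$. On $\Omega_n$ we obtain (i) and
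\[
K_\tau=(1-m^{-1/2})\frac{n\pi_\tau}{2N}\big(1+O(1/m)\big)\ge e^{-CR^2}\frac nN.
\]
This gives (ii) and (iii). With \eqref{varpi} and $R^2/m=o(m^{-1/2})$ it gives (iv).
\end{proof}

\begin{proposition}\label{pro:full}
With probability tending to one, all the groups are full.
\end{proposition}

\begin{proof}
Divide the times $n_0<i<n$ into consecutive blocks $\{i_j+1,\dots,i_j+M\}$ of length $M=\lceil m^4/h\rceil$, dropping an incomplete last block. The blocks cover at least $n(1-2/m)$ times. Call block $j$ good if $|X_{i_j}|\le m$. Since $\nu(|x|>m)=O(m^{-2})$, Markov's inequality shows that with probability tending to one a proportion at least $1-1/m$ of the blocks is good. This event does not depend on the group.

Condition on $\F_{n_0}$, assume $\Omega_n$, and fix a group with cell $I$. Let $L_j$ be the number of its eligible times in block $j$, and write $\E_j$ for $\E[\,\cdot\,|\F_{i_j}]$. Eligibility of $i$ depends only on $(X_{i-1},X_i)$ and forces $|X_{i-1}|\le2R\le m$. In a good block, Lemma \ref{lem:dens}(iii) therefore shows that each $i$ with $(i-1-i_j)h\ge m^3$ is eligible with conditional probability at least $(1-1/m)\varpi$. Hence $\E_jL_j\ge(1-3/m)M\varpi$ for good blocks, and on the event above
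\begin{align}\label{meanL}
\sum_j\E_jL_j\ge(1-6/m)n\varpi.
\end{align}

By Lemma \ref{lem:dens}(ii) and Lemma \ref{lem:pilot}(ii),
\[
\sup_x\sum_{r=1}^M\int_Ip_{rh}(x,y)\dd y\le e^{CR^2}\frac{MN}n\le e^{CR^2}\frac N{nh}\to0.
\]
The Markov property then gives $\E_jL_j^2\le2\E_jL_j$ for every block. For $\beta=1/m$ it follows that
\[
\E_je^{-\beta L_j}\le1-\beta\E_jL_j+\tfrac12\beta^2\E_jL_j^2\le\exp\{-\beta(1-\beta)\E_jL_j\}.
\]
So $\exp\{\beta\sum_j((1-\beta)\E_jL_j-L_j)\}$ has conditional expectation at most one. Outside an event of conditional probability at most $n^{-2}$,
\[
\sum_jL_j\ge(1-1/m)\sum_j\E_jL_j-2m\log n.
\]
By \eqref{meanL} and Lemma \ref{lem:pilot}(iv), the right-hand side is at least $(1-7/m)(1+m^{-1/2}/2)N-2m\log n$. This exceeds $N$, because $N/(m^{3/2}\log n)\to\infty$. There are at most $n$ groups, and a union bound finishes the proof.
\end{proof}

\subsection{Asymptotic linearity of the rank statistic}

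\begin{proposition}\label{pro:lin}
Under $P_n$, $T_n/\sqrt n=\Delta_n+o_P(1)$ and $t_n(\alpha-2n^{-2})/\sqrt n\cp z_\alpha\sqrt\I$.
\end{proposition}

\begin{proof}
We first note that
\begin{align}\label{lln}
\frac1n\sum_i c(X_i)^{-2}\cp\I,\qquad\frac1n\sum_i\zeta_i^2c(X_i)^{-2}\cp\I.
\end{align}
The first limit follows from Lemma \ref{lem:dens}(iv). In the second sum, replacing $X_i$ by $X_{i-1}$ costs $O(\sqrt h)$ in $L^1$. Replacing $\zeta_i^2$ by $1$ then costs a martingale of size $O(n^{-1/2})$. Only $h\to0$ and $nh\to\infty$ are used here.

From now on we argue on $\Omega_n$. Call a time $i<n$ \emph{used} if it fills a place. Put $W_i=\omega_\tau$ if $i$ fills a left place of type $\tau$, $W_i=-\omega_\tau$ if it fills a right place, and $W_i=0$ if it is not used. Then $W_i$ is $\F_i$-measurable. Put $v_n^2:=2N\sum_\tau(K_\tau-1)\omega_\tau^2$. We have $\sum_iW_i^2\le v_n^2$, with equality when all the groups are full.

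\step{1} We approximate the weights. At a used time, Lemma \ref{lem:pilot}(i) gives $|W_i+U_ic(X_i)^{-3/2}|\le CR/m$. By \eqref{euler}, $U_i/a(X_i)-\zeta_i$ is $O(\sqrt h)$ in $L^2$. By Lemma \ref{lem:pilot}(iii) and Proposition \ref{pro:full} there are $o_P(n)$ unused times. The Cauchy--Schwarz inequality shows that they contribute $o_P(n)$ to $\sum_i\zeta_i^2$. Together with \eqref{lln} this yields
\begin{align}\label{weights}
\frac1n\sum_i\left(W_i+\frac{\zeta_i}{c(X_i)}\right)^2\cp0,\qquad\frac{v_n^2}n\cp\I.
\end{align}

\step{2} We move all the starting points of a stratum to the common endpoint $x^*$ of its two cells. We have $\partial_x\log p_h(x,y)=(\partial_x\ell-h^{-1/2}\partial_u\ell)(x,(y-x)/\sqrt h)$. So Lemma \ref{lem:dens}(i) and \eqref{euler} give
\[
\int|p_h(x,y)-p_h(x^*,y)|\dd y\le CR^C|x-x^*|/\sqrt h,\qquad|x|,|x^*|\le R.
\]
Enlarge the filtration by one independent uniform variable at each step. At a used time $i$, maximal coupling gives a variable $V_{i+1}$ with conditional density $p_h(x^*,\cdot)$ given $\F_i$ such that
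\begin{align}\label{mismatch}
P(V_{i+1}\ne X_{i+1}|\F_i)\le\frac{e^{CR^2}N}{n\sqrt h}\le n^{-1/2}(\log n)^{-1/4+o(1)}.
\end{align}
Put $\zeta_{i+1}^*:=\Phi^{-1}\big(\int_{-\infty}^{V_{i+1}}p_h(x^*,y)\dd y\big)$ at used times, and $\zeta^*_{i+1}:=\zeta_{i+1}$ at all other times. Each $\zeta_{i+1}^*$ is $N(0,1)$ and independent of $\F_i$. By Lemma \ref{lem:skip}, the variables $\zeta^*$ attached to the places are i.i.d.\ given $\F_{n_0}$. The statistic $T_n^*$ computed from their ranks therefore has exactly the reference law given $\F_{n_0}$.

In a full stratum, the variables $\zeta^*$ and $V$ have the same ranks. Changing one value moves it past each position at most once, so it changes $S_{\tau,k}$ by at most $2(\sigma(2N)-\sigma(1))\le C\sqrt{\log N}$. By \eqref{mismatch} and Proposition \ref{pro:full},
\[
T_n-T_n^*=O_P\big(R\sqrt{\log N}\,\sqrt n(\log n)^{-1/4+o(1)}\big)=o_P(\sqrt n).
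\]

\step{3} We use H\'ajek's projection argument. In one stratum, let $\Sigma$ be the sum of the left variables $\zeta^*$ minus the sum of the right ones. Ranks and order statistics are independent, so the rank statistic of these variables is $S^*=\E[\Sigma|\text{ranks}]$. Its variance is $\frac{2N}{2N-1}\sum_r\sigma(r)^2$, and $(2N)^{-1}\sum_r\sigma(r)^2\to1$ by \citep{Ho53}. Hence $\E[(\Sigma-S^*)^2]=2N-\mathrm{Var}(S^*)=o(N)$.

Let $\Sigma_n$ be the sum of $\omega_\tau\Sigma$ over the strata. Given $\F_{n_0}$ it has law $N(0,v_n^2)$, and independence of the strata gives
\[
\E[(T_n^*-\Sigma_n)^2|\F_{n_0}]=o(1)v_n^2.
\]
With \eqref{weights}, this proves the assertion on $t_n$ and shows that $T_n^*=\Sigma_n+o_P(\sqrt n)$.

\step{4} When all the groups are full, $\Sigma_n=\sum_iW_i\zeta_{i+1}^*$. By \eqref{euler}, \eqref{mismatch} and Lemma \ref{lem:pilot}(ii),
\[
\frac{V_{i+1}-x^*}{a(x^*)\sqrt h}-\zeta_{i+1}\to0
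\]
in conditional probability given $\F_i$, uniformly over the used times and their starting points. The conditional distribution function of the first term therefore tends uniformly to $\Phi$. It follows that $\zeta_{i+1}^*-\zeta_{i+1}\to0$ in the same sense. Both variables are conditionally standard normal, so $\E[(\zeta_{i+1}^*-\zeta_{i+1})^2|\F_i]\to0$ uniformly. Now
\[
\sum_iW_i\zeta_{i+1}^*-\sqrt n\Delta_n=\sum_iW_i(\zeta_{i+1}^*-\zeta_{i+1})+\sum_i\left(W_i+\frac{\zeta_i}{c(X_i)}\right)\zeta_{i+1}.
\]
By \eqref{weights}, both martingales on the right have predictable quadratic variation $o_P(n)$. They are $o_P(\sqrt n)$ by Lenglart's inequality.
\end{proof}

\subsection{Proofs of results in Section 3.1}

\begin{proof}[Proof of Theorem \ref{thm:level}]
Let $G(x,\cdot)$ be the quantile function of $P(x,\cdot)$. The function $G$ is non-decreasing in both arguments. We may realise the chain as $Y_{i+1}=G(Y_i,\xi_{i+1})$, where the $\xi_i$ are i.i.d.\ uniform on $(0,1)$ and independent of $Y_0$. In this proof $\F_i=\sigma(Y_0,\xi_1,\dots,\xi_i)$.

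\step{1} We bound the probability that $T_n$ rejects. Attach to each place the variable $\xi_{\iota+1}$, where $\iota$ is its stopping time. Let $T_n^\xi$ be the statistic computed from the ranks of these variables. By Lemma \ref{lem:skip}, $T_n^\xi$ has the reference law given $\F_{n_0}$. We claim that $T_n\le T_n^\xi$.

Take a left place and a right place of one stratum, and suppose that the left value is strictly larger. Then both places are filled, at times $i$ and $i'$ say. We have $Y_i<Y_{i'}$ and $G(Y_i,\xi_{i+1})>G(Y_{i'},\xi_{i'+1})$, which forces $\xi_{i+1}>\xi_{i'+1}$. So, for each left place, the number of right places ranked below it cannot decrease when the values are replaced by the variables $\xi$. If these numbers are sorted as $n_1\le\dots\le n_N$, the left ranks are $n_r+r$ and $S_{\tau,k}=2\sum_{r=1}^N\sigma(n_r+r)$. Since $\sigma$ is increasing and $\omega_\tau>0$, the claim follows. Hence
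\[
P\big(T_n>t_n(\alpha-2n^{-2})\big)\le\alpha-2n^{-2}.
\]

\step{2} We bound $P(\mathcal A_n)$. Fix $\delta$. By monotonicity there is $v\in[0,1]$ such that $P(x,(2\delta,\infty))$ is at most $v$ for all states $x<0$ and at least $v$ for all states $x\ge0$. Thus $\one\{Y_{i+1}>2\delta\}\le\one\{\xi_{i+1}>1-v\}$ for $i\in J_\delta^-$, and the reverse inequality holds for $i\in J_\delta^+$.

List either set in increasing order and complete the list to $n$ times with $n,n+1,\dots$. By Lemma \ref{lem:skip}, the indicators $\one\{\xi_{i+1}>1-v\}$ along the list are i.i.d.\ with mean $v$. By Hoeffding's inequality, the average of the first $M$ deviates from $v$ in a given direction by more than $\sqrt{2\log n/M}$ with probability at most $n^{-4}$. A union bound over the two sets, $M\le n$ and the $n$ values of $\delta$ gives $P(\mathcal A_n)\le2n^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
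We show that $P(\mathcal A_n)\to1$. Passing to subsequences, we may assume that $h_n\to t\in[0,\infty)$. Let $F$ be the law of the noise, and let $(Y_0',Y_1',Y_2')$ be three consecutive observations at step $t$. Then $(Y_0,Y_1,Y_2)$ converges in law to this triple, whose marginal laws have no atoms. By Lemma \ref{lem:dens}(iv), for fixed $\delta$ the numbers $\#J_\delta^\pm$ are of order $n$ and $\hat f_\delta^\pm\cp f_\delta^\pm$, where
\begin{align*}
f_\delta^-&:=P(Y_2'>2\delta\,|\,Y_0'>2\delta,\ Y_1'\in[-\delta,0)),\\
f_\delta^+&:=P(Y_2'>2\delta\,|\,Y_0'\le2\delta,\ Y_1'\in[0,\delta)),
\end{align*}
provided that the conditioning events have positive probability. It suffices to show that for small $\delta$ they do, and that $f_\delta^->f_\delta^+$.

Given that the latent state behind $Y_1'$ is $z$, the three observations are independent. By reversibility, $Y_0'$ and $Y_2'$ exceed $2\delta$ with the same conditional probability $g_\delta(z)$. Hence, for example,
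\[
P(Y_0'>2\delta,\ Y_1'\in[-\delta,0),\ Y_2'>2\delta)=\int_{-\delta}^0\int g_\delta(y-e)^2\nu(y-e)F(\dd e)\dd y.
\]
As $\delta\to0$, for each $e$ we have $g_\delta(y-e)\to\chi(e):=g_0(-e)$ uniformly in $|y|\le\delta$. For $t>0$ this follows from the continuity of $p_t$. For $t=0$ it holds because $g_\delta(y-e)=F((e+2\delta-y,\infty))$ and $2\delta-y>0$.

Let $\mu_1$ and $\mu_2$ be the first two moments of $\chi$ under the probability measure proportional to $\nu(-e)F(\dd e)$. Suppose that $\chi$ is not $F$-almost surely constant. Then $0<\mu_1<1$, and by dominated convergence the conditioning events have positive probability for small $\delta$. Moreover,
\[
f_\delta^--f_\delta^+\to\frac{\mu_2}{\mu_1}-\frac{\mu_1-\mu_2}{1-\mu_1}=\frac{\mu_2-\mu_1^2}{\mu_1(1-\mu_1)}>0.
\]

It remains to check that $\chi$ is not $F$-almost surely constant. For $t=0$, choose $s$ with $0<F((s,\infty))<1$. Then $\chi(e)=F((e,\infty))$ is at least $\chi(s)$ for $e\le s$, and is strictly smaller than $\chi(s)$ for $F$-almost every $e>s$.

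For $t>0$, take $z<z'$ and use the coupling of Section 2.2. The difference $\int_y^\infty(p_t(z',\cdot)-p_t(z,\cdot))$ is the probability that independent copies from $z$ and $z'$ do not meet and end on opposite sides of $y$. It is positive, because the law of $H(X)$ on $[0,t]$ is equivalent to that of a Wiener process with the same starting point. So $\chi$ is strictly decreasing, and $F$ is not a point mass.
\end{proof}

\subsection{Proofs of results in Section 3.2}

\begin{proof}[Proof of Proposition \ref{pro:lan}]
The summands of $\Gamma_n$ and $\Delta_n$ are conditionally uncorrelated martingale differences with bounded fourth moments. The martingale central limit theorem and \eqref{lln} give the joint limit.

\step{1} We truncate the noise. Put $\eta^2:=\lambda/\sqrt n$, so that the noise under $Q_n$ is $\sqrt h\,\eta\eps_i$. Fix a small $\kappa>0$. We write $O_*(x)$ for a quantity bounded by a constant times $n^{C\kappa}x$, where $C$ does not depend on $\kappa$.

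Replace the law of $\eps_0$ by its conditional law $F_n$ given $|\eps_0|\le n^\kappa$. By (B3), $F_n$ has mean $O(n^{-1})$ and second moment $1+O(n^{-1})$, and $Q_n$ changes by $o(1)$ in total variation. The likelihood ratio then changes by $o(1)$ in $L^1(P_n)$. Since the asserted expansion is tight, it suffices to prove it for the truncated noise.

Write $\dd Q_n/\dd P_n=\prod_{i=0}^nr_i$, where $r_i$ is the ratio of the conditional densities of $Y_i$ given the earlier observations. Let $\Pi_i$ be the law of $\eps_i$ given $Y_0,\dots,Y_i$ under $Q_n$. For $i\ge1$, Bayes' formula gives
\begin{align}\label{filter}
r_i=\iint k_i(e',e)\Pi_{i-1}(\dd e')F_n(\dd e),\qquad\Pi_i(\dd e)=\frac{F_n(\dd e)}{r_i}\int k_i(e',e)\Pi_{i-1}(\dd e'),
\end{align}
where
\[
k_i(e',e):=\exp\{\ell(Y_{i-1}-\sqrt h\,\eta e',U_i+\eta e'-\eta e)-\ell(Y_{i-1},U_i)\}.
\]

\step{2} We expand $r_i$. Let $G_i:=\{|Y_{i-1}|\le n^\kappa,\ |U_i|\le n^{2\kappa}\}$. All moments of $Y_{i-1}$ and $U_i$ are bounded under $P_n$, so $P_n(\bigcap_iG_i)\to1$. On $G_i$, for $|e|,|e'|\le n^\kappa$, Lemma \ref{lem:dens}(i) and Taylor's formula give
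\[
k_i=1+\eta(\mathsf a_ie+\mathsf b_ie')+\frac{\eta^2}2(\mathsf a_i'e^2+2\mathsf d_iee'+\mathsf b_i'e'^2)+O_*(\eta^3).
\]
The coefficients are $O_*(1)$ on $G_i$. Up to errors bounded by $\sqrt h$ times a polynomial in $(|Y_{i-1}|,|U_i|)$, they satisfy
\[
\mathsf a_i=-\mathsf b_i=\frac{U_i}{c(Y_{i-1})},\qquad\mathsf a_i'=\mathsf b_i'=\frac{U_i^2-c(Y_{i-1})}{c(Y_{i-1})^2}.
\]
The measure $\Pi_{i-1}$ is always supported in $[-n^\kappa,n^\kappa]$. So \eqref{filter} shows that on $G_i$
\[
r_i=1+O_*(\eta),\qquad\int e\,\Pi_i(\dd e)=\eta\mathsf a_i+O_*(\eta^2),\qquad\int e^2\,\Pi_i(\dd e)=1+O_*(\eta).
\]
We insert the last two relations, at time $i-1$, into \eqref{filter}. On $G_{i-1}\cap G_i$ this gives
\[
r_i=1+\eta^2s_i+O_*(\eta^3),\qquad s_i:=\mathsf b_i\mathsf a_{i-1}+\tfrac12(\mathsf a_i'+\mathsf b_i').
\]
By \eqref{euler}, under $P_n$ the variable $s_i$ differs by $O(\sqrt h)$ in $L^2$ from
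\[
s_i^0:=(\zeta_i^2-1-\zeta_{i-1}\zeta_i)/c(X_{i-1}).
\]

\step{3} We sum the expansions. The errors are too large to be added in absolute value when $nh\to\infty$, but they are martingale differences. Indeed, for $i\ge2$ the variable $D_i:=r_i-1-\eta^2s_i^0$ satisfies $\E[D_i|\F_{i-1}]=0$ under $P_n$, because $r_i$ is a ratio of positive conditional densities.

Let $E_i:=G_{i-1}\cap\{|Y_{i-1}|\le n^\kappa\}\in\F_{i-1}$. For small $\kappa$, uniformly in $i$,
\[
\E[D_i^2\one_{E_i\cap G_i}]\le C\eta^4h+O_*(\eta^6)=o(1/n),\qquad\E[|D_i|\one_{E_i\setminus G_i}]=o(1/n).
\]
For the second bound, note that $\E[r_i\one_{G_i^c}|\F_{i-1}]=Q_n(G_i^c|Y_0,\dots,Y_{i-1})$. On $E_i$, the latent state at time $i-1$ under $Q_n$ is at most $n^\kappa+1$ in absolute value, and the noise changes $U_i$ by at most $1$. By \eqref{euler} this probability is $O(n^{-k})$ for every $k$. The other terms of $D_i$ are handled by the Cauchy--Schwarz inequality.

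Split $D_i\one_{E_i}$ into these two parts and centre each of them conditionally. The sum of the first parts tends to zero in $L^2$, and that of the second parts in $L^1$. Hence $\sum_iD_i\cp0$. The first bound also gives $\sum_iD_i^2\cp0$. Therefore
\[
\sum_{i\ge2}(r_i-1)=\lambda(\Gamma_n+\Delta_n)+o_P(1),\qquad\sum_{i\ge2}(r_i-1)^2=\frac{\lambda^2}n\sum_{i\ge2}(s_i^0)^2+o_P(1)\cp3\lambda^2\I.
\]
The last limit follows from \eqref{lln} on replacing each $(s_i^0)^2$ by its conditional mean. We also have $\max_{i\ge1}|r_i-1|\cp0$, and $r_0\cp1$ because $\nu$ is bounded, continuous and positive. Expanding $\log r_i$ to second order proves the formula for $Q_n$.

\step{4} For $P_n'$, on $G_i$ the conditional density ratio is
\[
\exp\{\ell(\eta^2,Y_{i-1},U_i)-\ell(0,Y_{i-1},U_i)\}=1+\eta^2\partial_\theta\ell(0,Y_{i-1},U_i)+O_*(\eta^4).
\]
The derivative differs from $(\zeta_i^2-1)/c(X_{i-1})$ by $O(\sqrt h)$ in $L^2$. The ratio of the invariant densities tends to one, by their explicit form. Step 3 applies with $s_i^0=(\zeta_i^2-1)/c(X_{i-1})$ and gives the formula for $P_n'$.
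\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
We use Le Cam's lemmas \citep[Chapter 6]{vdV98}. By Proposition \ref{pro:lan}, the sequences $P_n$, $P_n'$ and $Q_n$ are mutually contiguous. Since $P_n(\mathcal A_n)\le2n^{-2}$, we have $Q_n(\mathcal A_n)\to0$. Propositions \ref{pro:lan} and \ref{pro:lin} and the third lemma give, under $Q_n$,
\[
T_n/\sqrt{n\I}\cl N(\lambda\sqrt\I,1),\qquad t_n(\alpha-2n^{-2})/\sqrt{n\I}\cp z_\alpha.
\]
This proves the first assertion.

Subtracting the two expansions gives $\log(\dd Q_n/\dd P_n')=\lambda\Delta_n-\lambda^2\I/2+o_P(1)$ under $P_n$. By the third lemma, this variable converges in law to $N(-\lambda^2\I/2,\lambda^2\I)$ under $P_n'$ and to $N(\lambda^2\I/2,\lambda^2\I)$ under $Q_n$. The Neyman--Pearson lemma gives the upper bound.
\end{proof}

\subsection{Proofs of results in Section 3.3}

The dimension enters only through the following standard isotopy argument.

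\begin{lemma}\label{lem:diffeo}
Let $d\ge2$ and let $C_1',\dots,C_K'$ be disjoint closed cubes with centres $o_k$. Let $s>0$ and $z_1,\dots,z_K\in\RR^d$ be such that the cubes $z_k+s(C_k'-o_k)$ are disjoint. Then there is $\Psi\in\mathcal D$ with $\Psi(x)=z_k+s(x-o_k)$ for $x\in C_k'$ and every $k$.
\end{lemma}

\begin{proof}
The $K$-tuples of distinct points form the complement in $\RR^{dK}$ of finitely many subspaces of codimension $d\ge2$. So $(o_k)_k$ and $(z_k)_k$ are joined by a smooth path of such tuples. Shrink the cubes about their centres until their diameters are less than the minimal separation along this path. Then translate them along the path, and finally rescale them to the required size. The cubes stay disjoint throughout. By cut-off functions, their velocities extend to a smooth, compactly supported, time-dependent vector field. Its flow gives $\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
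Let $\alpha^*$ be the supremum in the statement, put $\mathbf X=(X_0,\dots,X_n)$, and fix $\delta>0$. Partition $\RR^d$ into congruent cubes. Obtain $\tilde{\mathbf X}$ by replacing each $X_i$ with an independent uniform point of its cube. The density of $\tilde{\mathbf X}$ is the average of that of $\mathbf X$ over products of cubes. For a fine enough partition, the two laws are within $\delta$ in total variation, and the $n+1$ points lie in different cubes with probability at least $1-\delta$.

Choose finitely many cubes $C_1,\dots,C_K$ of the partition, and slightly smaller concentric closed cubes $C_k'$ with centres $o_k$, such that the event
\[
A:=\{X_i\in C_{k_i}'\text{ for some distinct indices }k_0,\dots,k_n\}
\]
has probability at least $1-2\delta$.

We now attach the noise to the cubes. Let $z_1,\dots,z_K$ be independent of each other and of $X$, where $z_k$ is a uniform point of $C_k$ plus an independent copy of the noise. Each $z_k$ has a density, so these points are almost surely distinct. Hence the event $A_s'$ that the cubes $z_k+s(C_k'-o_k)$ are disjoint has probability tending to one as $s\to0$. For each realisation of $(z_k)_k$ in $A_s'$, Lemma \ref{lem:diffeo} supplies a map in $\mathcal D$. Fubini's theorem then gives
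\[
\E\Big[\one_A\,\psi\big((z_{k_i}+s(X_i-o_{k_i}))_{i=0}^n\big)\Big]\le\alpha^*+1-P(A_s').
\]

On $A$ the indices $k_i$ are distinct. Given $\mathbf X$, the vector $(z_{k_i})_i$ therefore has the conditional law of $\tilde{\mathbf X}+(\Lambda^{1/2}\eps_i)_i$, and this law has a density. Translation is continuous in $L^1$, so as $s\to0$ the left-hand side tends to
\[
\E\big[\one_A\,\psi(\tilde{\mathbf X}+(\Lambda^{1/2}\eps_i)_i)\big]\ge\E[\psi(Y_0,\dots,Y_n)]-3\delta.
\]
Hence $\E[\psi(Y_0,\dots,Y_n)]\le\alpha^*+3\delta$, and $\delta$ is arbitrary.
\end{proof}

\end{document}
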